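\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\lag}{\mathsf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title[Discrete-time Hawkes processes with compensated excitation]{Stability of discrete-time Hawkes processes with compensated excitation: a criterion for arbitrary memory}
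\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Poisson autoregression in which $\tilde X_n$ has conditional mean
\[
(a_1\tilde X_{n-1}+\dots+a_p\tilde X_{n-p}+\lambda)_+ ,
\]
with $\lambda>0$, real coefficients and arbitrary memory $p$. We introduce a class of \emph{compensated} coefficients, which allows excitations of any size at several lags provided that their pairwise echoes are inhibited. In this class, the process is geometrically ergodic if all the subsampled polynomials $\sum_j a_{jk}z^{jk}$ stay below $1$ on $[0,1]$. This contains both stability theorems in the paper of Costa, Maillard and Muraro on general memory and memory three. In the interior of the class the condition is also necessary, and when it fails only through simple roots at $z=1$ we find the value of $\lambda$ that separates null recurrence from transience. For $p=3$, the conjecture of those authors turns out to be true for $a_2<1$ and false for $a_2=1$.
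\end{abstract}

\maketitle

\section{Introduction}

In a Hawkes process \cite{Hawkes}, each event modifies the rate at which later events occur. If these modifications are all positive, the process has a branching structure, and stability is decided by the mean number of offspring. Inhibition destroys this structure. The standard sufficient conditions for stability replace the interaction kernel by its absolute value \cite{BM} or by its positive part \cite{CGMT}, so they cannot detect that inhibition stabilises a process. Conditions that do detect it are known for particular models, such as the two-population model of \cite{RL}. Some restriction on the model is natural: Baeumer and Kresin \cite{BK} have shown that stationarity is undecidable for signed multivariate Hawkes processes in continuous time.

Costa, Maillard and Muraro \cite{CMM2,CMM3} proposed to study the question in discrete time. Given $p\ge1$, $\ba=(a_1,\dots,a_p)\in\R^p$ and $\lambda>0$, their process satisfies, conditionally on the past,
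\begin{equation}\label{eq:model}
\tilde X_n\sim\mathcal P\big((a_1\tilde X_{n-1}+\dots+a_p\tilde X_{n-p}+\lambda)_+\big),\qquad n\ge1,
\end{equation}
where $\mathcal P(s)$ is the Poisson law with mean $s$ and $x_+=\max(x,0)$. They classified the case $p=2$, away from a critical curve, in \cite{CMM2}. In \cite{CMM3} they proved stability for every $p$ when $\sum_j(a_j)_+<1$, and for $p=3$ under a condition on a discriminant which allows $a_1$ to be large. They conjectured an extension of the second result, and left open the effect of inhibition for general $p$.

In this paper we give a stability condition for arbitrary $p$ that takes inhibition into account and contains both results of \cite{CMM3}. It concerns a class of parameters that we call compensated. The basic example is the following: whenever two distinct lags $i$ and $j$ are excitatory, the lag $i+j$ carries enough inhibition to cancel the echo $a_ia_j$. For compensated parameters, the only obstruction to stability is activity that sustains itself along an arithmetic progression of times. This leads to one polynomial inequality for each possible step $k\le p$ of the progression.

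In the interior of the class, these inequalities are necessary and sufficient for geometric ergodicity. There we also determine the behaviour of the process when they fail, except that recurrence is not fully decided when the first failure is a double root at $1$. The case $p=3$ settles the conjecture of \cite{CMM3}.

\section{Main results}

\subsection{The general setting}
Let $\N=\{0,1,\dots\}$ and $a_j=0$ for $j>p$. The vectors $X_n=(\tilde X_n,\dots,\tilde X_{n-p+1})$ form a Markov chain on $\N^p$, for which the state $\mathbf 0$ is accessible and aperiodic. Put $\tau_0=\inf\{n\ge1:X_n=\mathbf 0\}$. The chain is \emph{transient} if $\P_{\mathbf 0}(\tau_0=\infty)>0$. It is \emph{null recurrent} if $\tau_0$ is $\P_{\mathbf 0}$-almost surely finite with infinite mean. In both cases there is no stationary law. The chain is \emph{geometrically ergodic} if, from each initial state, the law of $X_n$ converges to a stationary law exponentially fast in total variation. By Kendall's theorem \cite[Theorem 15.1.1]{MT}, $\tau_0$ then has an exponential moment under $\P_{\mathbf 0}$.

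\subsubsection*{Existing results}
When $p=3$, write $\ba=(a,b,c)$ and $P(X)=X^3-aX^2-bX-c$. Geometric ergodicity is proved in \cite[Theorems 2.1 and 2.2]{CMM3} under either of the assumptions
\begin{gather}
(a_1)_++\dots+(a_p)_+<1,\label{eq:old1}\\
p=3,\quad b<0,\quad c<0,\quad \Disc(P)<0.\label{eq:old2}
\end{gather}
Conjecture 2.5 of \cite{CMM3} asserts that the chain remains ergodic when $b<0$ is replaced by $b\le1$ in \eqref{eq:old2}.

\subsection{Compensated parameters and subsampled polynomials}
Let $A(z)=\sum_{j=1}^pa_jz^j$. For a polynomial $G(z)=\sum_jg_jz^j$ and integers $k\ge1$ and $l$, set
\[
G^{[k,l]}(z)=\sum_{j\equiv l\ (\mathrm{mod}\ k)}g_jz^j,\qquad G^{[k]}=G^{[k,0]}.
\]
We write $G\succeq0$ if all the coefficients of $G$ are nonnegative.

\begin{definition}\label{def:comp}
A \emph{block} is a polynomial $B\succeq0$ of degree at most $p$, with $B(0)=0$, which is either \emph{light}, meaning $B(1)<1$, or \emph{heavy}, meaning $B(z)=\alpha z^k$ with $\alpha\ge1$. The vector $\ba$ is \emph{compensated} if there are blocks $B_1,\dots,B_m$, $m\ge1$, such that
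\begin{equation}\label{eq:comp}
N:=\sum_iB_i-\sum_{i<j}B_iB_j-A\succeq0 .
\end{equation}
The set of compensated vectors is denoted by $\mathcal C_p$.
\end{definition}

Taking the monomials $(a_j)_+z^j$ as blocks shows that $\ba\in\mathcal C_p$ as soon as
\begin{equation}\label{eq:echo}
a_n\le-\sum_{i<j,\ i+j=n}(a_i)_+(a_j)_+\qquad\text{for every $n$ such that the sum is nonzero.}
\end{equation}
This requirement is empty when at most one coefficient is positive.

If $p\ge2d-1$, the first $d$ coordinates of a compensated vector can be arbitrary. Indeed, define the blocks $\alpha_nz^n$, $n\le d$, recursively by $\alpha_n=(a_n+\sum_{i<j,\,i+j=n}\alpha_i\alpha_j)_+$. Then \eqref{eq:comp} holds whenever $a_n\le-\sum_{i<j\le d,\,i+j=n}\alpha_i\alpha_j$ for all $n>d$.

Decreasing a coordinate preserves membership in $\mathcal C_p$. Hence each line parallel to $(1,\dots,1)$ meets the boundary of $\mathcal C_p$ at most once, and this boundary has Lebesgue measure zero.

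\subsection{Recurrence}

\begin{thm}\label{thm:rec}
Let $p\ge1$, $\lambda>0$ and $\ba\in\mathcal C_p$. If
\begin{equation}\label{eq:R}
A^{[k]}(z)=\sum_{j\ge1}a_{jk}z^{jk}<1\qquad\text{for all $z\in[0,1]$ and $1\le k\le p$,}
\end{equation}
then $(X_n)$ is geometrically ergodic. It is enough to assume \eqref{eq:R} for those $k$ which are degrees of heavy blocks in \eqref{eq:comp}.
\end{thm}

The proof is given in Section \ref{sec:rec}. A single light block gives \eqref{eq:old1}, and \eqref{eq:old2} is part of Corollary \ref{cor:three} below. Here are two further cases, valid for every $p$.
\begin{itemize}
\item If $a_d$ is the only positive coefficient, the chain is geometrically ergodic when $A^{[d]}<1$ on $[0,1]$.
\item If the positive coefficients are $a_d$ and $a_{d'}$, with $d<d'$ and $a_{d+d'}\le-a_da_{d'}$, the chain is geometrically ergodic when $A^{[d]}<1$ and $A^{[d']}<1$ on $[0,1]$.
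\end{itemize}

\begin{remark}
Condition \eqref{eq:R} is not sufficient outside $\mathcal C_p$. It holds for $\ba=(4,-17,1/2)$. But from $(M,0,0)$, with probability $1-O(1/M)$, we have $3.9M\le\tilde X_1\le4.1M$, then $\tilde X_2=\tilde X_3=0$, and then $\tilde X_4\ge1.5M$. Iterating shows that this chain is transient.
\end{remark}

\subsection{Transience and the critical case}
Suppose that \eqref{eq:R} fails. Let $z_*$ be the smallest $z\in(0,1]$ with $\max_{k\le p}A^{[k]}(z)=1$, and set
\[
\mathcal K=\{k\le p:A^{[k]}(z_*)=1\},\qquad \mu_k=\sum_{j\ge1}j\,a_{jk}z_*^{jk}\quad(k\in\mathcal K).
\]
Then $\mu_k\ge0$, and $\mu_k>0$ exactly when $z_*$ is a simple root of $1-A^{[k]}$.

\begin{thm}\label{thm:conv}
Let $\lambda>0$ and let $\ba$ belong to the interior of $\mathcal C_p$. Then $(X_n)$ is geometrically ergodic if and only if \eqref{eq:R} holds. Moreover, when \eqref{eq:R} fails:
\begin{enumerate}
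\item if $z_*<1$, the chain is transient;
\item if $z_*=1$ and $2\lambda\mu_k>1$ for some $k\in\mathcal K$, the chain is transient;
\item if $z_*=1$ and $0<2\lambda\mu_k\le1$ for all $k\in\mathcal K$, the chain is null recurrent.
\end{enumerate}
\end{thm}

This is proved in Section \ref{sec:conv}. In the cases not covered by (1)--(3), we have $z_*=1$ and $\mu_k=0$ for some $k\in\mathcal K$. There we claim only that the chain is not geometrically ergodic.

\subsection{The three-parameter process and the conjecture}

\begin{cor}\label{cor:three}
Let $p=3$ and $c<0$, and assume that $P$ has no root in $[1,\infty)$. The last assumption holds in particular if $\Disc(P)<0$. Then the chain is
\begin{itemize}
\item geometrically ergodic if $b<1$;
\item null recurrent if $b=1$ and $\lambda\le1/2$;
\item transient if $b=1$ and $\lambda>1/2$, or if $b>1$.
\end{itemize}
\end{cor}

Thus Conjecture 2.5 of \cite{CMM3} holds for $b<1$ and fails at $b=1$ for every $\lambda$. The case $b>1$ also follows from \cite[Proposition 2.4]{CMM3}.

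\begin{proof}
Since $P(0)=-c>0$, the polynomial $P$ has a negative root, which is its only real root if $\Disc(P)<0$. Under our assumption $P>0$ on $[1,\infty)$, so $1-A(z)=z^3P(1/z)$ is positive on $(0,1]$. Also $A^{[2]}(z)=bz^2$ and $A^{[3]}(z)=cz^3$. Hence \eqref{eq:R} is equivalent to $b<1$.

Let $b<1$. If $c\le-a_+b_+$, then $\ba\in\mathcal C_3$ by \eqref{eq:echo}. Otherwise $a,b>0$ and $P(a)=-(ab+c)<0$, so $P$ has a root $\alpha\in(0,a)$, and $\alpha<1$. Put
\[
B_1=\alpha z,\qquad B_2=(a-\alpha)z+\big(b+\alpha(a-\alpha)\big)z^2 .
\]
Then $1-A=(1-B_1)(1-B_2)$, and $A(1)<1$ gives $B_2(1)<1$. So $\ba\in\mathcal C_3$ again, and Theorem \ref{thm:rec} applies.

Let $b\ge1$. Then $-(ab+c)=P(\sqrt b)>0$, so $c<-a_+b_+$ and $\ba$ is interior to $\mathcal C_3$. If $b>1$, then $z_*<1$. If $b=1$, then $z_*=1$, $\mathcal K=\{2\}$ and $\mu_2=1$. Theorem \ref{thm:conv} concludes the proof.
\end{proof}

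\section{Recurrence: proof of Theorem \ref{thm:rec}}\label{sec:rec}

Throughout, $|x|$ is the $\ell^1$ norm and $C$ is a constant which may change from line to line.

\subsection{The deterministic recursion and the drift criterion}
Define $F:\R_+^p\to\R_+^p$ by
\[
F(x)=\big((\ba\cdot x)_+,x_1,\dots,x_{p-1}\big).
\]
This map is Lipschitz and positively homogeneous. Its orbits are of the form $\mathbf u_n=(u_n,\dots,u_{n-p+1})$, $n\ge0$, where
\[
u_n=(a_1u_{n-1}+\dots+a_pu_{n-p})_+,\qquad n\ge1 .
\]
We call $u$ a \emph{solution} and put $u_n=0$ for $n\le-p$.

The variance of a Poisson variable equals its mean, so $\E_x|X_1-F(x)|\le C(1+|x|)^{1/2}$. Induction, with the Lipschitz property and Jensen's inequality, gives
\begin{equation}\label{eq:lln}
\E_x|X_n-F^n(x)|\le C_n(1+|x|)^{1/2},\qquad x\in\N^p,\ n\ge0.
\end{equation}

By an \emph{invariant cone} we mean a closed set $\Gamma\subset\R_+^p$ which contains $\mathbf 0$, is preserved by multiplication by positive scalars, and satisfies $F(\Gamma)\subset\Gamma$. It need not be convex. It is \emph{stable} if every orbit in $\Gamma$ tends to $\mathbf 0$. The next lemma is the classical passage from a deterministic skeleton to ergodicity, in the spirit of Chan and Tong \cite{CT}.

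\begin{lemma}\label{lem:skeleton}
If $\Gamma$ is a stable invariant cone, there is $J\ge1$ with $|F^J(x)|\le|x|/4$ on $\Gamma$. If $\R_+^p$ is stable, then $(X_n)$ is geometrically ergodic.
\end{lemma}

\begin{proof}
By compactness of $\Gamma\cap\{|x|=1\}$ and homogeneity, there is $J_0$ such that every $x\in\Gamma$ satisfies $|F^n(x)|\le|x|/2$ for some $1\le n\le J_0$. Iterating gives $|F^n(x)|\le C2^{-n/J_0}|x|$ for all $n$, and the first claim follows.

For the second, let $V(x)=1+\sum_{n=0}^{J-1}|F^n(x)|$. This function is Lipschitz, comparable to $1+|x|$, and satisfies $V(F(x))\le V(x)-3|x|/4$. By \eqref{eq:lln}, there is $\varepsilon>0$ such that $\E_xV(X_1)\le(1-\varepsilon)V(x)$ outside a finite set, on which $\E_xV(X_1)$ is bounded. Such a drift inequality implies geometric ergodicity \cite[Proposition 3.3]{CMM3}.
\end{proof}

\subsection{Averaging along a solution}
Let $\lag$ be the lag operator on sequences, $(\lag f)_n=f_{n-1}$. We use an average under which $\lag$ acts as multiplication by a number.

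\begin{lemma}\label{lem:mean}
Let $u$ be a solution which does not tend to $0$, and define $z_0\in(0,1]$ by $1/z_0=\limsup u_n^{1/n}$. Let $\mathcal E$ be the space of real sequences $(f_n)_{n\in\Z}$ such that, for some $C$ and $J$, we have $|f_n|\le C\sum_{|j|\le J}u_{n+j}$ for all large $n$. There is a linear form $\mean{\cdot}$ on $\mathcal E$ such that
\[
\mean u=1,\qquad \mean{\lag f}=z_0\mean f,\qquad \mean f\ge0\ \text{ if $f_n\ge0$ for all large $n$.}
\]
\end{lemma}

The proof is in Appendix \ref{app}.

\subsection{Proof of Theorem \ref{thm:rec}}
Fix blocks satisfying \eqref{eq:comp}. If one of them is $\alpha z^k$ and $Y$ is the sum of the others, then
\begin{equation}\label{eq:factor}
1-A=(1-\alpha z^k)(1-Y)+N',
\end{equation}
where $N'$ is the sum of $N$ and of the pairwise products of the other blocks. For $0<l<k$ this gives $A^{[k,l]}=(1-\alpha z^k)Y^{[k,l]}-(N')^{[k,l]}$. Therefore
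\begin{equation}\label{eq:off}
A^{[k,l]}(z)\le-N^{[k,l]}(z)\le0\qquad\text{if $0<l<k$, $z>0$ and $\alpha z^k\ge1$.}
\end{equation}

A linear recurrence can have an eventually positive solution only if its characteristic polynomial has a positive root; see \cite{GL}. The following proposition plays the same role for solutions which may vanish infinitely often. We state it for all invariant cones, because this is needed in the critical case.

\begin{prop}\label{prop:key}
Let $\ba\in\mathcal C_p$ and let $\Gamma$ be an invariant cone which is not stable. There are a solution $u$ with orbit in $\Gamma$, not tending to $0$, a heavy block $\alpha z^k$ and a residue class $D$ modulo $k$ such that, in the notation of Lemma \ref{lem:mean}:
\begin{enumerate}
\item $\alpha z_0^k\ge1$, and $u_n>0$ for all large $n\in D$;
\item the numbers $v_l=\mean{u\one_{D-l}}\ge0$ satisfy
\begin{equation}\label{eq:balance}
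0<v_0=\sum_{l=0}^{k-1}A^{[k,l]}(z_0)\,v_l .
\end{equation}
\end{enumerate}
In particular, $A^{[k]}(z_0)\ge1$.
\end{prop}

\begin{proof}
\emph{Step 1: a triangular system of inequalities.}
Let $Y_i=\sum_{j>i}B_j$ for $1\le i\le m$, so that $Y_m=0$. For a solution $u$, put $\delta^i=u-Y_i(\lag)u$. Since $A+N=\sum_jB_j(1-Y_j)$, we have for each $i$
\[
1-A=(1-Y_i)-\sum_{j\le i}B_j(1-Y_j)+\Big(N+\sum_{j>i}B_jY_j\Big),
\]
and the last bracket has nonnegative coefficients. Let $n\ge1$. If $u_n>0$, then $(u-A(\lag)u)_n=0$, so $\delta^i_n\le\sum_{j\le i}(B_j(\lag)\delta^j)_n$. If $u_n=0$, then $\delta^i_n\le0$ because $Y_i\succeq0$. In both cases
\begin{equation}\label{eq:triangular}
(\delta^i_n)_+\le\sum_{j\le i}\big(B_j(\lag)\,\delta^j_+\big)_n .
\end{equation}

\emph{Step 2: choice of the solution.}
For $n\ge1$ we can write $(\delta^i_n)_+=\varphi_i(\mathbf u_{n-1})$, with $\varphi_i\ge0$ continuous and positively homogeneous. Define invariant cones by $\Gamma_0=\Gamma$ and
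\[
\Gamma_i=\{x\in\Gamma_{i-1}:\varphi_i(F^n(x))=0\text{ for all }n\ge0\}.
\]
The cone $\Gamma_m$ is stable, since $\delta^m=u$. So there is $i$ such that $\Gamma_i$ is stable and $\Gamma_{i-1}$ is not. Take a solution $u$ with orbit in $\Gamma_{i-1}$ which does not tend to $0$, and write $\delta=\delta^i$. We claim that $\mean{\delta_+}>0$.

Let $J$ be given by Lemma \ref{lem:skeleton} for $\Gamma_i$. The compact set
\[
\{x\in\Gamma_{i-1}:|x|=1,\ |F^J(x)|\ge1/2\}
\]
does not meet $\Gamma_i$. It is therefore covered by finitely many of the open sets $\{\varphi_i\circ F^n>0\}$. By homogeneity there are $C$ and $J'$ with
\[
|F^J(x)|\le\tfrac12|x|+C\sum_{n=0}^{J'}\varphi_i(F^n(x)),\qquad x\in\Gamma_{i-1}.
\]
Evaluating along the orbit and averaging, we obtain
\[
z_0^{-J}\mean{|\mathbf u|}\le\tfrac12\mean{|\mathbf u|}+C\mean{\delta_+}.
\]
As $z_0\le1$ and $\mean{|\mathbf u|}\ge1$, the claim follows.

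\emph{Step 3: a progression without zeros.}
The orbit lies in $\Gamma_{i-1}$, so $\delta^j_n\le0$ for $j<i$ and $n\ge1$. Thus \eqref{eq:triangular} reduces to $(\delta_n)_+\le(B_i(\lag)\delta_+)_n$ for $n>p$. Averaging gives $B_i(z_0)\ge1$. Hence $B_i$ is heavy, say $B_i=\alpha z^k$, and
\[
(\delta_n)_+\le\alpha(\delta_{n-k})_+,\qquad n>p .
\]
On each residue class modulo $k$, either $\delta_n\le0$ for all large $n$, or $\delta_n>0$ for all large $n$. Choose a class $D$ with $\mean{\delta_+\one_D}>0$. It must be of the second kind. Since $u\ge\delta_+$, we obtain (1) and $v_0>0$.

For large $n\in D$ the positive part is inactive, so the sequences $u\one_D$ and $\sum_ja_j\lag^j(u\one_{D-j})$ eventually agree. Averaging gives \eqref{eq:balance}. By \eqref{eq:off}, the terms with $l\ne0$ are nonpositive, so $A^{[k]}(z_0)\ge1$.
\end{proof}

If \eqref{eq:R} holds for the degrees of the heavy blocks, Proposition \ref{prop:key} shows that $\R_+^p$ is stable. Lemma \ref{lem:skeleton} then proves Theorem \ref{thm:rec}. \qed

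\section{Transient and critical cases: proof of Theorem \ref{thm:conv}}\label{sec:conv}

In this section $\ba$ is interior to $\mathcal C_p$ and \eqref{eq:R} fails. We use blocks for $\ba+(\varepsilon,\dots,\varepsilon)$ with $\varepsilon>0$ small. Then the coefficients of $z,\dots,z^p$ in $N$ are all positive.

\subsection{Trajectories carried by a progression}
We study trajectories which vanish outside one residue class modulo $k$. For $k=2$ and $k=3$, such trajectories appear in the proof of \cite[Proposition 2.4]{CMM3}. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:roots}
Let $k\in\mathcal K$ and $H(w)=1-\sum_{j\ge1}a_{jk}z_*^{jk}w^j$.
\begin{enumerate}
\item $A^{[k,l]}(z_*)<0$ for $0<l<k$.
\item The only zero of $H$ in the closed unit disc is $1$. It is simple if $\mu_k>0$ and double if $\mu_k=0$.
\item The coefficients of $1/H(w)=\sum_nh_nw^n$ satisfy $1=h_0\le h_1\le\cdots$. If $\mu_k>0$, then $h_n\to\gamma:=1/\mu_k$. If $\mu_k=0$, then $h_n\sim\gamma n$ for some $\gamma>0$.
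\end{enumerate}
\end{lemma}

Fix $k\in\mathcal K$, and put $r=z_*^{-k}\ge1$ and $q=\lceil p/k\rceil$. Call a vector \emph{sparse} if its coordinates vanish outside the positions $1+jk$, $0\le j<q$. Let $\be_k$ be the sparse vector with entry $r^{-j}$ at position $1+jk$.

\begin{lemma}\label{lem:silent}
There are $\eta_0\in(0,1)$ and $t_0\ge1$ with the following property. If $X_0=x$ is sparse and $|x-t\be_k|\le\eta_0t$ for some $t\ge t_0$, then almost surely $\tilde X_1=\dots=\tilde X_{k-1}=0$, and $\tilde X_k$ is Poisson with mean $\lambda+\sum_{j\ge1}a_{jk}x_{1+(j-1)k}>0$.
\end{lemma}

\begin{proof}
Let $1\le l\le k$ and suppose that $\tilde X_1=\dots=\tilde X_{l-1}=0$. The argument of the positive part in \eqref{eq:model} at time $l$ is
\[
\lambda+\sum_{j\ge0}a_{l+jk}x_{1+jk}=\lambda+tz_*^{-l}A^{[k,l]}(z_*)+O(\eta_0t).
\]
For $\eta_0$ small and $t$ large, this is negative when $l<k$ and positive when $l=k$.
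\end{proof}

We write $(Z_n)$ for the successive values of $\tilde X$ along a residue class modulo $k$, and
\[
\zeta_n=Z_n-\sum_{j\ge1}a_{jk}Z_{n-j}.
\]
When $X_0=\mathbf 0$ we take $Z_n=\tilde X_{1+nk}$ for $n\ge0$, and $Z_n=0$ for $n<0$. Inverting the convolution gives
\begin{equation}\label{eq:duhamel}
Z_n=r^n\sum_{i=0}^nh_{n-i}r^{-i}\zeta_i,\qquad
\sum_{j\ge1}a_{jk}Z_{n-j}=r^n\sum_{i=0}^{n-1}h_{n-i}r^{-i}\zeta_i .
\end{equation}

\subsection{Case $z_*<1$}\label{sec:super}
Here $r>1$. Start from $\mathbf 0$ and let $M$ be a large integer. Let $E_n$ be the event that
\begin{itemize}
\item $Z_0=M$, and $|\zeta_i|\le(Mr^i)^{2/3}$ for $1\le i\le n$;
\item $\tilde X_t=0$ for all $t\le1+nk$ with $t\not\equiv1\pmod k$.
\end{itemize}
Since $(h_n)$ is nondecreasing and $\sum_ir^{-i/3}<\infty$, the two expressions in \eqref{eq:duhamel} equal
\[
Mr^nh_n\big(1+O(M^{-1/3})\big)
\]
on $E_n$ and on $E_{n-1}$ respectively, uniformly in $n\ge1$. In particular they are positive.

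Suppose that $E_{n-1}$ holds and that the next $k-1$ values of $\tilde X$ vanish. Then $\zeta_n-\lambda$ is a centred Poisson variable with variance at most $CMr^nh_n$. By Chebyshev's inequality, $E_n$ fails with conditional probability at most $Ch_n(Mr^n)^{-1/3}$. As $h_n=O(n)$, these bounds have sum less than $1/2$ when $M$ is large.

The $k-1$ intermediate values always vanish with positive probability, so $\P_{\mathbf 0}(E_n)>0$ for every $n$. For $M$ and $n$ large they vanish almost surely, by Lemma \ref{lem:silent} and $h_{n-1}/h_n\to1$. Hence $\P_{\mathbf 0}(\bigcap_nE_n)>0$. On this intersection every $Z_n$, $n\ge0$, is positive, so $\tau_0=\infty$. This proves Theorem \ref{thm:conv}(1).

\subsection{Case $z_*=1$: local coordinates}
From now on $r=1$. The vectors $\mathbf Z_n=(Z_n,\dots,Z_{n-q+1})$ satisfy
\[
\mathbf Z_{n+1}=\mathbf A\mathbf Z_n+\zeta_{n+1}(1,0,\dots,0),
\]
where $\mathbf A$ is the companion matrix with first row $(a_k,\dots,a_{qk})$. By Lemma \ref{lem:roots}, it has the eigenvalue $1$, with eigenspace spanned by $\one=(1,\dots,1)$, and its other eigenvalues have modulus less than $1$. On the spectral subspace of these other eigenvalues, choose a norm such that $\|\mathbf AR\|\le\theta\|R\|$ with $0<\theta<1$. The component $R_n$ of $\mathbf Z_n$ in this subspace satisfies
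\begin{equation}\label{eq:contract}
\|R_{n+1}\|\le\theta\|R_n\|+C|\zeta_{n+1}|.
\end{equation}

The first coordinate of $\mathbf A^n(1,0,\dots,0)$ is $h_n$. If $\mu_k>0$, it follows that
\[
\mathbf Z_n=T_n\one+R_n,\qquad T_{n+1}=T_n+\gamma\zeta_{n+1},
\]
and we set $S_n=0$. If $\mu_k=0$, let $\gamma\mathbf v$ be the component of $(1,0,\dots,0)$ in the generalised eigenspace of $1$. Then $\mathbf A\mathbf v=\mathbf v+\one$, because $h_n\sim\gamma n$, and
\[
\mathbf Z_n=T_n\one+S_n\mathbf v+R_n,\qquad T_{n+1}=T_n+S_n,\qquad S_{n+1}=S_n+\gamma\zeta_{n+1}.
\]

Call a sparse state \emph{controlled} if its coordinates satisfy $T\ge t_0$, $|S|\le\eta T$ and $\|R\|\le\eta T$. Here $\eta\in(0,1)$ is fixed so small that Lemma \ref{lem:silent} applies with $t=T$. A \emph{step} now means $k$ transitions of the chain. A step from a controlled state avoids $\mathbf 0$ and ends in a sparse state. The variable $\zeta$ of this step satisfies
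\begin{equation}\label{eq:moments}
\E\zeta=\lambda,\qquad\E\zeta^2=T+O(1+|S|+\|R\|),\qquad\E|\zeta|^j=O(T^{j/2})\ \text{ for each }j\ge1.
\end{equation}
The step is \emph{regular} if $|\zeta|\le T^{2/3}$. Using \eqref{eq:moments} with $j$ large, we get
\begin{equation}\label{eq:irregular}
\E\big[(T+|\zeta|)^2;\ |\zeta|>T^{2/3}\big]=O(T^{-3}).
\end{equation}

We shall need starting states that can be reached from $\mathbf 0$. Consider the \emph{rounded path}, on which $\tilde X$ vanishes off the progression, $Z_0=M$, and $Z_n=\lceil\sum_ja_{jk}Z_{n-j}\rceil$ for $n\ge1$. Then $0\le\zeta_n<1$ for $n\ge1$, so $\sum_ja_{jk}Z_{n-j}\ge M$ by \eqref{eq:duhamel}. Each finite piece of this path has positive probability and does not return to $\mathbf 0$. Along it,
\begin{equation}\label{eq:rounded}
\|R_n\|\le C(M\theta^n+1),\qquad
\begin{cases}
T_n\ge\gamma M&\text{if }\mu_k>0,\\
T_n\ge\gamma Mn,\quad\gamma M\le S_n\le\gamma(M+n)&\text{if }\mu_k=0.
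\end{cases}
\end{equation}

\subsection{Case $z_*=1$, $\mu_k=0$}\label{sec:double}
Start from a controlled state with $S_0$ large. By \eqref{eq:rounded}, with $M$ and then $n$ large, such a state can be reached from $\mathbf 0$ before $\tau_0$. Let $\sigma$ be the first $n\ge1$ such that step $n$ is irregular or $S_n<S_0/2$.

For $n<\sigma$ we have $T_n\ge T_0+nS_0/2$ and the state is controlled. Indeed, for $T$ large, a regular step from a controlled state with $S\ge0$ gives
\[
\|R'\|\le\theta\eta T+CT^{2/3}\le\eta T',\qquad S'\le S+\gamma T^{2/3}\le S+\eta^2T\le\eta(T+S)=\eta T'.
\]
The process $S_{n\wedge\sigma}$ is a submartingale. By \eqref{eq:irregular},
\[
\E[S_\sigma;\sigma\le n]\le S_0/2+C\sum_{j\ge0}(T_0+jS_0/2)^{-3}\le3S_0/4 ,
\]
so $\E[S_n;\sigma>n]\ge S_0/4$.

On $\{\sigma>n\}$ we have $T_n\le T_0+nS_0+\gamma n^2T_n^{2/3}$. Hence $S_n\le T_n\le Cn^6$ for $n\ge1$, with $C$ depending on the starting state. It follows that $\P(\sigma>n)\ge n^{-6}/C$. Thus $\tau_0$ has no exponential moment under $\P_{\mathbf 0}$, and the chain is not geometrically ergodic.

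\subsection{Case $z_*=1$, $\mu_k>0$}
Here $(T_n)$ resembles a critical branching process with immigration, and we use Lamperti's method of test functions \cite{Lamperti}. For a large constant $t_1$, let $W_k$ be the set of sparse states with $T\ge t_1$ and $\|R\|\le T^{3/4}$. These states are controlled.

\begin{lemma}\label{lem:local}
If $2\lambda\mu_k>1$, the chain is transient. If $0<2\lambda\mu_k\le1$, then $\E_{\mathbf 0}\tau_0=\infty$, and for $t_1$ large there is a finite set which is reached with probability at least $1/2$ from every state of $W_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:rounded}, states of $W_k$ with arbitrarily large $T$ can be reached from $\mathbf 0$ before $\tau_0$. By \eqref{eq:contract}, a regular step from $W_k$ ends in a sparse state with $T\ge t_1/2$ and $\|R\|\le T^{3/4}$.

Start in $W_k$. Let $\sigma$ be the first $n\ge1$ such that step $n$ is irregular or $T_n<t_1$. Let $I$ be the event that $\sigma<\infty$ and step $\sigma$ is irregular. Define $\hat T_n=T_{n\wedge\sigma}$, except that $\hat T_n=T_{\sigma-1}$ on $I\cap\{\sigma\le n\}$.

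Let $f(t)=t^{-s}$ with $0<s\le1$, or $f(t)=\log\log t$. On $\{\sigma>n\}$, with $T=T_n$, Taylor's formula, \eqref{eq:moments} and \eqref{eq:irregular} show that the conditional mean of $f(\hat T_{n+1})-f(\hat T_n)$ is
\[
\gamma\lambda f'(T)+\tfrac12\gamma^2Tf''(T)+O\big(T^{-1/4}|f'(T)|\big).
\]
Put $\kappa=2\lambda/\gamma=2\lambda\mu_k$. For the two choices of $f$, this drift equals, as $T\to\infty$,
\begin{equation}\label{eq:drifts}
\frac{\gamma^2s}{2}\cdot\frac{s+1-\kappa+o(1)}{T^{s+1}}
\qquad\text{and}\qquad
\frac{\gamma^2}{2T\log T}\Big(\kappa-1-\frac{1+o(1)}{\log T}\Big).
\end{equation}

Suppose that $\kappa>1$ and take $s<\kappa-1$. By \eqref{eq:drifts} and \eqref{eq:irregular}, $\hat T_n^{-s}+\one_{I\cap\{\sigma\le n\}}$ is a nonnegative supermartingale when $t_1$ is large. Its value at a finite $\sigma$ is at least $t_1^{-s}$. So $\P(\sigma<\infty)\le(t_1/T_0)^s<1$ when $T_0>t_1$, and the chain is transient.

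Suppose that $\kappa\le1$ and take $s=1$. Since $0\le\hat T_n^{-1}\le2/t_1$, summing the drift gives
\[
\E\sum_{n<\sigma}T_n^{-2}\le C/t_1 ,
\]
with $C$ independent of $t_1$ and of the starting state. By \eqref{eq:irregular}, for $t_1$ large,
\begin{equation}\label{eq:kill}
\E[1+|T_\sigma|;I]\le1/2 .
\end{equation}
By \eqref{eq:drifts}, $\log\log\hat T_n$ is a nonnegative supermartingale, so $(\hat T_n)$ is almost surely bounded. As $\sum_{n<\sigma}T_n^{-2}$ is finite, $\sigma$ is almost surely finite. With probability $1-\P(I)\ge1/2$, the chain thus reaches the finite set of sparse states with $0\le T\le t_1$ and $\|R\|\le t_1$.

Finally, take $T_0\ge t_1+2$ and assume that $\E\sigma<\infty$. We have $\E T_{n\wedge\sigma}=T_0+\gamma\lambda\E[n\wedge\sigma]$, and $\E|T_\sigma|\le t_1+1/2$ by \eqref{eq:kill}. Hence
\[
1\le\E[T_n;\sigma>n]\le C\qquad\text{for all }n.
\]
Before $\sigma$, the drift of $T_n^2$ is at most $CT_n$, so $\E T_{n\wedge\sigma}^2\le Cn$ for $n\ge1$. The Cauchy--Schwarz inequality gives $\P(\sigma>n)\ge1/(Cn)$, a contradiction. Therefore $\E\sigma=\infty$, and $\E_{\mathbf 0}\tau_0=\infty$.
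\end{proof}

Sections \ref{sec:super} and \ref{sec:double} and Lemma \ref{lem:local} show that \eqref{eq:R} is necessary for geometric ergodicity. They also prove (1) and (2) of Theorem \ref{thm:conv}, and show that $\E_{\mathbf 0}\tau_0=\infty$ in case (3).

\subsection{Recurrence in case (3)}
Assume that $z_*=1$ and $0<2\lambda\mu_k\le1$ for all $k\in\mathcal K$. It remains to prove that $\tau_0$ is almost surely finite.

\emph{Step 1: an invariant cone which is not stable contains some $\be_k$, $k\in\mathcal K$.}
Apply Proposition \ref{prop:key} to such a cone $\Gamma$. Since $A^{[k]}(z_0)\ge1$ and $z_0\le1$, we have $z_0=1$ and $k\in\mathcal K$. By \eqref{eq:balance} and Lemma \ref{lem:roots}(1), $v_l=0$ for $0<l<k$.

For $n\in D$, decompose $(u_n,u_{n-k},\dots,u_{n-(q-1)k})=T(n)\one+R(n)$ as above. For large $n\in D$ we have $u_n-\sum_ja_{jk}u_{n-jk}=\sum_{k\nmid j}a_ju_{n-j}$. As in \eqref{eq:contract},
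\[
\|R(n)\|\le\theta\|R(n-k)\|+C\sum_{1\le j\le p,\ k\nmid j}u_{n-j}.
\]
Averaging over $D$ gives $\mean{\|R\|\one_D}=0$. Consequently $\mean{\operatorname{dist}(\mathbf u,\R\be_k)\one_D}=0$, whereas $\mean{|\mathbf u|\one_D}\ge v_0>0$. So $\mathbf u_n/|\mathbf u_n|\to\be_k/|\be_k|$ along a subsequence. Since $\Gamma$ is closed, $\be_k\in\Gamma$.

\emph{Step 2: entering $W_k$.}
For $\eta_1\in(0,1)$ and $k\in\mathcal K$, let
\[
U_k=\{x\in\R_+^p:|x-t\be_k|<\eta_1t\text{ for some }t>0\}.
\]
We claim that, for $\eta_1$ small, $\P_x(\text{the chain hits }W_k)\to1$ as $|x|\to\infty$ in $U_k\cap\N^p$.

We have $F^k(\be_k)=\be_k$, and $\ba\cdot F^{j-1}(\be_k)<0$ when $k\nmid j$. By \eqref{eq:lln}, with probability tending to $1$, $|X_j-tF^j(\be_k)|\le C\eta_1t$ for all $j\le qk$. For $\eta_1$ small and $t$ large, the Poisson parameter then vanishes at all times $j\le qk$ with $k\nmid j$. So $X_{qk}$ is sparse, with $T\ge t/2$ and $\|R\|\le\eta T/4$.

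Consider the next $\lceil\log T/\log(1/\theta)\rceil$ steps. As long as they are regular, the coordinates after $n$ of them satisfy $T_n=T(1+o(1))$ and $\|R_n\|\le\theta^n\eta T/4+CT^{2/3}$, so the states are controlled. By \eqref{eq:irregular}, all these steps are regular with probability tending to $1$. The last one then ends in $W_k$, which proves the claim.

\emph{Step 3: conclusion.}
The set $U=\bigcup_{k\in\mathcal K}U_k$ is open in $\R_+^p$ and does not contain $\mathbf 0$. The points whose orbit never meets $U$ form an invariant cone, which is stable by Step 1. Hence the orbit of each $x$ with $|x|=1$ meets the open set $U\cup\{|y|<1/2\}$.

By compactness and homogeneity there are $J$ and $\varepsilon>0$ as follows. For each $x\ne\mathbf 0$ there is $n(x)\le J$ such that every $y\in\R_+^p$ within distance $\varepsilon|x|$ of $F^{n(x)}(x)$ satisfies $y\in U$ or $|y|\le|x|/2$. By \eqref{eq:lln},
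\[
\P_x\big(X_{n(x)}\in U\ \text{or}\ |X_{n(x)}|\le|x|/2\big)\ge1-C|x|^{-1/2}.
\]
Take $\rho$ large. Induction over the shells $2^j\rho<|x|\le2^{j+1}\rho$ shows that, from every state, the chain hits $U\cup\{|y|\le\rho\}$ with probability at least
\[
\prod_{j\ge0}\big(1-C(2^j\rho)^{-1/2}\big)>0.
\]
By Step 2 and Lemma \ref{lem:local}, some finite set is then reached from every state with probability bounded below. Since $\mathbf 0$ is accessible, $\inf_x\P_x(\tau_0<\infty)>0$. L\'evy's zero--one law gives $\P_x(\tau_0<\infty)=1$ for all $x$. This completes the proof of Theorem \ref{thm:conv}. \qed

\appendix
\section{Proof of technical lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:mean}}
We use slowly varying weights, as in Patterson's construction of conformal measures \cite{Patterson}. By definition of $z_0$, for each $\ell\ge1$ there is $n_\ell\ge0$ with $z_0^{n_\ell}u_{n_\ell}\ge\ell e^{-n_\ell/\ell}$. Put
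\[
w_\ell(n)=c_\ell\,z_0^n\,e^{-|n-n_\ell|/\ell},
\]
where $c_\ell$ is chosen so that the convergent series $\sum_{n\ge0}w_\ell(n)u_n$ has sum $1$. Then $c_\ell\le e^{n_\ell/\ell}/\ell$, so for each fixed $n$ we have $w_\ell(n)\le e^{n/\ell}/\ell\to0$. Moreover $w_\ell(n+1)/w_\ell(n)=z_0e^{\pm1/\ell}$.

It follows that $\sum_{n\ge0}w_\ell(n)|f_n|$ is bounded in $\ell$ for every $f\in\mathcal E$. Define $\mean f$ as the limit of $\sum_{n\ge0}w_\ell(n)f_n$ along a fixed nonprincipal ultrafilter. This form is linear and positive, it ignores any finite set of terms, and $\mean u=1$. The ratio estimate gives $\mean{\lag f}=z_0\mean f$. \qed

\subsection{Proof of Lemma \ref{lem:roots}}
We first find a heavy block of degree $k$. Put $\beta_i=B_i^{[k]}(z_*)$. Since $(B_iB_j)^{[k]}-B_i^{[k]}B_j^{[k]}\succeq0$, condition \eqref{eq:comp} gives
\[
0=1-A^{[k]}(z_*)\ge1-\sum_i\beta_i+\sum_{i<j}\beta_i\beta_j .
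\]
If all the $\beta_i$ were less than $1$, Bonferroni's inequality would bound the right-hand side below by $\prod_i(1-\beta_i)>0$. So some $\beta_i\ge1$. The corresponding block is heavy, equal to $\alpha z^d$ with $k\mid d$ and $\alpha z_*^d\ge1$.

By \eqref{eq:off} and our choice of $N$, we have $A^{[d,l]}(z_*)<0$ for $0<l<d$. Now $A^{[k]}$ is the sum of the $A^{[d,l]}$ over $l=0,k,\dots,d-k$. If $d>k$, this would give $A^{[d]}(z_*)>1$, contrary to the definition of $z_*$. Hence $d=k$, and (1) follows.

Keep the degrees divisible by $k$ in \eqref{eq:factor} and substitute $w=(z/z_*)^k$. We obtain
\[
H(w)=(1-\beta w)(1-y(w))+g(w),
\]
where $\beta=\alpha z_*^k\ge1$, the polynomials $y,g\succeq0$ vanish at $0$, and $g(1)>0$. From $H(1)=0$ we get $(\beta-1)(1-y(1))=g(1)>0$, so $y(1)<1$. Thus $1/(1-y)$ has nonnegative Taylor coefficients and is analytic near the closed unit disc.

The function $H/(1-y)=1-\beta w+g/(1-y)$ vanishes at $1$, and its coefficients $c_j$ are nonnegative for $j\ge2$. Therefore
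\[
H(w)=(1-y(w))(1-w)(1-Q(w)),\qquad Q(w)=\sum_{j\ge1}\Big(\sum_{i>j}c_i\Big)w^j .
\]
The coefficients of $w,w^2,\dots$ in $Q$ are nonnegative and nonincreasing. Since $H>0$ on $[0,1)$, we have $Q(1)\le1$.

If $Q(1)<1$, then $1-Q$ has no zero in the closed disc. If $Q(1)=1$, the coefficient of $w$ in $Q$ is positive, so the only such zero is $1$, and it is simple because $Q'(1)>0$. As $H'(1)=-\mu_k$, this proves (2).

Finally, $(1-w)/H=1/((1-y)(1-Q))$ has nonnegative coefficients, so $(h_n)$ is nondecreasing. The asymptotics in (3) follow from (2) and the partial fraction expansion of $1/H$. \qed

\end{document}
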